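\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{applemma}{Lemma A.1}
\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\R{\mathbb{R}}\def\HH{\mathbb{H}}
\def\Y{\mathcal{Y}}\def\St{\mathcal{S}}\def\T{\mathcal{T}}\def\d{\mathrm{d}}
\def\mm{\mathbf{m}}\def\MM{\mathbf{M}}\def\ee{\mathbf{e}}\def\xx{\mathbf{x}}
\def\ba{\bar\alpha}\def\bt{\bar\theta}
\def\lr{\le_{\mathrm{lr}}}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\Cov}{Cov}\DeclareMathOperator{\im}{Im}

\title{\bf A Lee--Yang theorem for hidden Markov measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the filter of a stationary neutral Fleming--Viot process with parent independent mutation, from which types are sampled without error at arbitrary times. This filter is a mixture of Dirichlet processes, and it can have exponentially many components. We prove that, for every data set, the generating polynomial of the mixture weights has no zeros when all its arguments lie in the upper half-plane. It follows that the filter behaves like a single Dirichlet posterior. Each tail probability of a bounded linear functional equals that of a static posterior, averaged over an independent thinning of the data which depends on the functional and the threshold. Bernstein and Berry--Esseen bounds hold in terms of an effective sample size, which the sampling times determine up to universal constants. Inserting or deleting one observation, at any point in the past, changes the latent parameter of the mixture by at most four atoms. No constant depends on the data or on the number of types. For the gamma-reversible Dawson--Watanabe process with Poisson data, the polynomial splits into linear factors, and the filter after $n$ points is a completely random measure described by $n+1$ numbers.
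\end{abstract}

\section{Introduction}

\subsection{The shape of the filter}

A hidden Markov measure is a measure-valued Markov process which is seen only through samples drawn from its states. The basic example is the stationary Fleming--Viot (FV) process $X_t$ whose marginal law is the Dirichlet process $\Pi_\alpha$, with one draw $y_j$ from $X_{t_j}$ observed at each of the times $t_1\le\dots\le t_n$. Papaspiliopoulos, Ruggiero and Span\`o (2014, 2016) showed that for $t\ge t_n$ the conditional law of $X_t$ is
\begin{equation}\label{filter}
\nu=\sum_{\mm}w_{\mm}\,\Pi_{\alpha+\sum_{i=1}^K m_i\delta_{y_i^*}},\qquad 0\le m_i\le n_i.
\end{equation}
Here $y_1^*,\dots,y_K^*$ are the distinct observed values, $n_1,\dots,n_K$ are their multiplicities, and the weights obey an explicit recursion.

Formula \eqref{filter} extends the conjugacy theorem of Ferguson (1973), but it says little about the shape of $\nu$. The static posterior has precision $\theta+n$, where $\theta$ is the mass of $\alpha$. Its linear functionals are concentrated and nearly Gaussian (Lo, 1983), and one observation moves it by at most order $1/(\theta+n)$. None of this requires the model to be correct. A mixture of Dirichlet processes need not share these properties: it can be multimodal, and one observation can transfer its weight between distant components. The question is whether they survive in \eqref{filter}, which has up to $2^n$ terms with weights depending nonlinearly on the whole record.

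Finite mixture filters for diffusions go back to Chaleyat-Maurel and Genon-Catalot (2006, 2009), and were explained through duality by Papaspiliopoulos and Ruggiero (2014). Ascolani, Lijoi and Ruggiero (2021, 2023) derived the predictive and smoothing laws that accompany \eqref{filter}. Kon Kam King, Papaspiliopoulos and Ruggiero (2021) found numerically that few components carry most of the weight, and Kon Kam King et al.\ (2024) approximate the weights by simulating a dual process. Malgieri et al.\ (2026) give asymptotics and finite sample bounds for prediction and smoothing with finitely many types. We know of no earlier description of the joint law of the multiplicities in \eqref{filter} which yields the properties above for arbitrary data.

In this paper we obtain one. Let $\MM$ be a random vector with law $w$. Theorem \ref{LY} states that, for all times and all observed values,
\[
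\sum_{\mm}w_{\mm}\,x_1^{m_1}\cdots x_K^{m_K}\ne0\qquad\text{if }\im x_1>0,\dots,\im x_K>0.
\]
This is a zero-freeness statement of the kind introduced by Lee and Yang (1952). In probabilistic terms, $\MM$ is \emph{strongly Rayleigh}. To state the consequences, define the \emph{sampling index}
\begin{equation}\label{index}
\ell=\max\{k\ge1:\ \text{at least $k$ observations are made during }[t-1/k,t]\},
\end{equation}
with $\ell=0$ if there is no such $k$. Thus $\ell=n$ when all data are collected at time $t$, and $\ell$ is about $\sqrt R$ after a long period of regular sampling at a high rate $R$. For every data set, the following hold.
\begin{itemize}
\item For bounded $f$ and real $c$, the probability $\nu\{x(f)\le c\}$ is exactly the static posterior probability averaged over an independent thinning of the data. The thinning probabilities depend on $f$ and $c$ (Theorem \ref{thin}).
\item Bounded linear functionals satisfy Bernstein and Berry--Esseen bounds of the static form, with $\bt=\theta+\E|\MM|$ in place of $\theta+n$ (Theorem \ref{BvM}).
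\item The precision satisfies $\max(\theta,2\ell/3)\le\bt\le\theta+4\ell+3$ (Theorem \ref{ESS}).
\item After $k$ insertions or deletions of observations, the new $\MM$ can be obtained from the old one by removing at most $2k$ atoms and adding at most $2k$ (Theorem \ref{influence}).
\end{itemize}
For the gamma-reversible Dawson--Watanabe (DW) process with Poisson data, a single thinning describes the whole filter (Theorem \ref{DW}). Throughout, the signal is stationary and types are observed without error. Section \ref{sec:end} shows that zero-freeness can fail for coarsened observations, and for other signals whose filters are mixtures of Dirichlet processes.

Our tools come from the theory of stable polynomials; see Lieb and Sokal (1981) and Borcea and Br\"and\'en (2009). Strongly Rayleigh laws are due to Borcea, Br\"and\'en and Liggett (2009), who used a product formula to propagate stability along the exclusion process. The closest earlier result is that of Liggett and Vandenberg-Rodes (2011): one-dimensional death chains with quadratic rates preserve real-rootedness of generating functions. This covers $|\MM|$ between observations. The new step here is a change of coordinates in which both the multitype death process and the Bayes update preserve stability.

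\subsection{Notations}

The type space $\Y$ is locally compact and Polish, and $\alpha$ is a finite measure on $\Y$ of mass $\theta>0$, possibly with atoms. We write $x(f)=\int f\,\d x$, and $|\cdot|$ for the mass of a measure or the sum of a nonnegative vector. A vector $\mm\in\mathbb Z_+^K$ is identified with the measure $\sum_im_i\delta_{y_i^*}$, and its atoms are counted with multiplicity. We set $\xx^\mm=\prod_{i=1}^Kx_i^{m_i}$ and $(a)_k=\Gamma(a+k)/\Gamma(a)$, and $\ee_i$ is the $i$th unit vector. The law of the gamma random measure with shape $\alpha$ and rate $b$ is $\Gamma^b_\alpha$.

Finally, $\HH$ is the open upper half-plane, $\partial_i=\partial/\partial x_i$ and $D_i=x_i\partial_i$. The operator $\varphi(D_i)$ multiplies each monomial by $\varphi(k)$, where $k$ is its degree in $x_i$.

\section{Stable polynomials and negative dependence}

This section collects the facts on stability that we need. They are essentially known, and we include short proofs.

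A polynomial $H$ is \emph{stable} if it does not vanish when all its arguments are in $\HH$. Factorising $H$ as a polynomial in $x_i$ shows that, at such points,
\begin{equation}\label{pick}
\im(\partial_iH/H)\le0.
\end{equation}
Let $\St_d$ be the set of homogeneous polynomials of degree $d$, in any number of variables, which have nonnegative coefficients and are stable or zero. Put $\St=\bigcup_d\St_d$.

The class $\St$ is closed under products, and under replacing variables by nonzero linear forms with nonnegative coefficients. By Hurwitz's theorem each $\St_d$ is closed under limits. If $H\in\St$ and $z$ is a new variable, \eqref{pick} gives
\begin{equation}\label{deriv}
H+z\partial_iH=zH\,(1/z+\partial_iH/H)\in\St.
\end{equation}
Rescaling $z$ and passing to the limit gives $\partial_iH\in\St$.

The first lemma is a form of Laguerre's theorem on multiplier sequences.

\begin{lemma}\label{mult}
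Let $\varphi(k)$ be one of
\[
a+k\quad(a\ge0),\qquad e^{bk-ck^2}\quad(b\in\R,\ c\ge0),\qquad 1/(a)_k\quad(a>0).
\]
Then $\varphi(D_i)$ and $\varphi(d-D_i)$ map $\St_d$ into itself.
\end{lemma}

\begin{proof}
Consider stable polynomials of degree at most $d$ in $x_i$. For $a>0$, the polynomial $(a+D_i)H=x_iH(a/x_i+\partial_iH/H)$ is stable by \eqref{pick}. The map $H\mapsto x_i^dH(\dots,-1/x_i,\dots)$ preserves stability and conjugates $D_i$ to $d-D_i$, so $a+d-D_i$ also preserves stability. Hence so does $\psi(D_i)$, for any nonzero polynomial $\psi$ whose zeros all lie in $\R\setminus[0,d]$.

The pointwise limits of such $\psi$ on $\{0,\dots,d\}$ form a closed class, which is invariant under products and under $k\mapsto d-k$. It contains all the functions in the statement, because
\[
e^{bk-ck^2}=\lim_{N}\Big(1+\frac{bk}N\Big)^N\Big(1-\frac{ck^2}N\Big)^N,\qquad
\frac1{(a)_k}=\lim_NN^{-k}\prod_{j=0}^N\frac{a+j+k}{a+j}.
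\]
Hurwitz's theorem completes the proof.
\end{proof}

We call a random vector $\MM\in\mathbb Z_+^K$ with $|\MM|\le n$ \emph{strongly Rayleigh} if
\begin{equation}\label{W}
W(x_0,\xx)=\E\big[x_0^{n-|\MM|}\xx^{\MM}\big]
\end{equation}
is stable. By homogeneity, $W$ is then nonzero whenever its arguments lie in one open half-plane bounded by a line through $0$. In particular the generating polynomial $W(1,\xx)$ is stable.

\begin{lemma}\label{SR}
Let $\MM$ be strongly Rayleigh. Then:
\begin{itemize}
\item[(a)] each sum $\sum_{i\in I}M_i$ is distributed as a sum of independent Bernoulli variables;
\item[(b)] $\Var(\sum_i\gamma_iM_i)\le\sum_i\gamma_i^2\,\E M_i$ for all real $\gamma_i$;
\item[(c)] $\Cov(M_i,M_j)\le0$ for $i\ne j$;
\item[(d)] $\E[M_i\mid|\MM|=k]$ is nondecreasing in $k$ on the support of $|\MM|$.
\end{itemize}
\end{lemma}

\begin{proof}
For nonreal $s$, the points $1$ and $s$ lie in a half-plane as above. So do the points $1+s\gamma$, $\gamma\in\R$. Hence $\E s^{\sum_{i\in I}M_i}$ and $\E\prod_i(1+s\gamma_i)^{M_i}$ have only real zeros. Factorising the first polynomial gives (a). The logarithm of the second is concave at $s=0$, which is (b).

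By \eqref{pick} and continuity, $\im(\partial_iW/W)\le0$ when $x_j=1+\mathrm i\varepsilon$ and the other arguments equal $1$. Letting $\varepsilon\downarrow0$ gives $\partial_j\partial_i\log W(1,\dots,1)\le0$, which is (c).

For (d), put $Q(s)=W(1,s,\dots,s)$. The real rational function $\partial_iW(1,s,\dots,s)/Q(s)$ vanishes at infinity and has nonpositive imaginary part on $\HH$. It therefore equals $\sum_jc_j/(s+r_j)$, where $c_j\ge0$ and the $-r_j\le0$ are zeros of $Q$. Writing $Q(s)=(s+r_j)\sum_kq_{j,k}s^k$ and comparing coefficients, we get
\[
\E[M_i\mid|\MM|=k]=\sum_jc_j\,\frac{q_{j,k-1}}{q_{j,k-1}+r_jq_{j,k}}.
\]
By Newton's inequalities each sequence $(q_{j,k})_k$ is log-concave, and it has no internal zeros. So every term is nondecreasing in $k$.
\end{proof}

A nonzero polynomial with nonnegative coefficients defines, once normalised, a law on exponent vectors. For two such polynomials write $A\rhd B$ if their laws can be coupled so that the first vector equals the second plus a unit vector. The next lemma is the stochastic covering property of Pemantle and Peres (2014).

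\begin{lemma}\label{cover}
If $A+zB\in\St_d$, where $A$ and $B$ are nonzero and do not involve $z$, then $A\rhd B$.
\end{lemma}

\begin{proof}
We use two results from Borcea, Br\"and\'en and Liggett (2009). The first is that polarisation preserves stability. Polarisation replaces $x_i^k$ by $\binom dk^{-1}$ times the $k$th elementary symmetric polynomial in $d$ new variables. The second is that a law on $\{0,1\}^N$ with stable generating polynomial is negatively associated.

Polarising every variable except $z$ thus gives a negatively associated random set of size $d$. Hence the law of its elements other than $z$ is stochastically larger when $z$ is absent than when $z$ is present. By Strassen's theorem the two conditional sets can be nested, and their sizes are $d$ and $d-1$. Counting the elements that come from each $x_i$ gives the coupling.
\end{proof}

\section{Fleming--Viot filters}

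\subsection{The signal and the filtering recursion}

Let $X_t$ be the stationary neutral FV process with unit resampling rate and mutation operator $f\mapsto(\alpha(f)-\theta f)/2$. It is reversible with respect to $\Pi_\alpha$. Given the signal, the $y_j$ are independent with laws $X_{t_j}$. Equal times are allowed, so samples of any size are covered. Put
\[
a_i=\alpha(\{y_i^*\}),\qquad\lambda_k=k(\theta+k-1)/2.
\]
The result of Papaspiliopoulos, Ruggiero and Span\`o (2014, 2016) is that \eqref{filter} holds with weights obtained from $w_{\mathbf 0}=1$ by the following two operations.
\begin{itemize}
\item \emph{Prediction}: between observations, $w$ evolves as the law of the death process which jumps from $\mm$ to $\mm-\ee_i$ at rate $m_i(\theta+|\mm|-1)/2$.
\item \emph{Update}: when $y_i^*$ is observed, the new weights are
\begin{equation}\label{update}
w'_{\mm+\ee_i}\propto w_\mm\,\frac{a_i+m_i}{\theta+|\mm|},
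\end{equation}
with the numerator replaced by $1$ at the first appearance of $y_i^*$.
\end{itemize}
The component that retains all observations always has positive weight. The recursion is therefore defined for every sequence of times and values, and we take it as the definition of $\nu$. From now on the data are fixed, and $\P$ and $\E$ refer only to auxiliary variables.

Let $\MM$ have law $w$, and given $\MM$ let $Z\sim\Gamma^1_{\alpha+\MM}$. Then $Z/|Z|$ has law $\nu$. Define
\[
\ba=\alpha+\E\MM,\qquad\bt=|\ba|=\theta+\E|\MM|.
\]

\subsection{Zeros of the mixture weights}

\begin{theorem}\label{LY}
For all $t_1\le\dots\le t_n\le t$ and all $y_1,\dots,y_n$, the polynomial
\begin{equation}\label{H}
H(x_0,\xx)=\sum_\mm(\theta)_{|\mm|}\,w_\mm\,x_0^{n-|\mm|}\xx^\mm
\end{equation}
is stable, and $\MM$ is strongly Rayleigh.
\end{theorem}

\begin{proof}
We follow $H$ along the recursion, starting from $H=1$. For later use, we allow the degree $n$ in \eqref{H} to be replaced by any $d$ at least as large as the current number of observations. Write $G_\mm=(\theta)_{|\mm|}w_\mm$, and recall that $(\theta)_{k+1}=(\theta+k)(\theta)_k$.

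The update \eqref{update} reads $G'_{\mm+\ee_i}\propto(a_i+m_i)G_\mm$. Up to a positive constant it is the map
\begin{equation}\label{Hupdate}
H\mapsto x_i(a_i+D_i)H,
\end{equation}
or $H\mapsto x_iH$ at a first appearance. By Lemma \ref{mult}, it sends $\St_d$ into $\St_{d+1}$.

The forward equation of the death process is
\[
\dot w_\mm=\frac{\theta+|\mm|}2\sum_i(m_i+1)w_{\mm+\ee_i}-\lambda_{|\mm|}w_\mm.
\]
Multiplying by $(\theta)_{|\mm|}$ gives $\dot G_\mm=\frac12\sum_i(m_i+1)G_{\mm+\ee_i}-\lambda_{|\mm|}G_\mm$, that is,
\begin{equation}\label{Hpredict}
\dot H=(L_1+L_2)H,\qquad L_1=\frac{x_0}2\sum_{i=1}^K\partial_i,\qquad L_2=-\lambda_{d-D_0}.
\end{equation}
For $u\ge0$, the operator $e^{uL_1}$ substitutes $x_i+ux_0/2$ for each $x_i$ with $i\ge1$, so it preserves $\St_d$. The operator $e^{uL_2}$ is $\varphi(d-D_0)$ with $\varphi(k)=e^{-u(\theta-1)k/2-uk^2/2}$, so it preserves $\St_d$ by Lemma \ref{mult}. Both act on a finite-dimensional space, where
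\[
e^{u(L_1+L_2)}=\lim_N\big(e^{uL_1/N}e^{uL_2/N}\big)^N.
\]
Hence prediction preserves $\St_d$, and the nonzero polynomial $H$ is stable.

Finally, the polynomial $W$ of \eqref{W} is $\varphi(n-D_0)H$ with $\varphi(k)=1/(\theta)_k$. It is stable by Lemma \ref{mult}.
\end{proof}

The factor $(\theta)_{|\mm|}$ removes the denominator of the P\'olya urn from the update and makes the death rates linear. What remains of the interaction between types is a Gaussian weight on the exponent of $x_0$, which counts the forgotten observations.

Zero-freeness passes from the weights to the finite-dimensional projections of the filter.

\begin{corollary}\label{density}
Let $A_1,\dots,A_J$ be a measurable partition of $\Y$ with all $\alpha(A_r)>0$. The law of $(x(A_1),\dots,x(A_J))$ under $\nu$ has a density $F\in\St_n$ with respect to its Dirichlet law under $\Pi_\alpha$. This density is log-concave on the simplex. If $J=2$, there are $q_1,\dots,q_n\in[0,1]$ such that
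\[
F(u,1-u)\propto\prod_{j=1}^n\big(q_ju+(1-q_j)(1-u)\big).
\]
\end{corollary}

\begin{proof}
The density is
\[
F(\mathbf u)=\sum_\mm G_\mm\,(u_1+\dots+u_J)^{n-|\mm|}\prod_r\frac{u_r^{\mm(A_r)}}{(\alpha(A_r))_{\mm(A_r)}}.
\]
To obtain it from $H$, put $x_i=u_r$ for $y_i^*\in A_r$, apply the multiplier $1/(\alpha(A_r))_k$ in each $u_r$, and put $x_0=\sum_ru_r$. Each step preserves $\St_n$.

For positive $\mathbf u$ and real $\mathbf v$, the polynomial $s\mapsto F(\mathbf u+s\mathbf v)=s^nF(\mathbf u/s+\mathbf v)$ has only real zeros. This gives log-concavity. For $J=2$ the zeros of $F(s,1)$ are real and nonpositive, which gives the product.
\end{proof}

Thus, for inference on $X_t(A)$, the whole record acts as $n$ conditionally independent noisy readings of the current state.

When $\Y$ has two points, the zeros $z_j\in\R\setminus(0,1)$ of $F(u,1-u)$ form an autonomous particle system. Each observation creates a particle at $0$ or $1$. Between observations, reversibility shows that the density evolves under the Wright--Fisher generator $\frac12u(1-u)\partial_u^2+\frac12(\alpha(A_1)-\theta u)\partial_u$. As long as the zeros are finite and simple, they therefore obey the Coulomb dynamics
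\[
\dot z_j=z_j(z_j-1)\sum_{k\ne j}\frac1{z_j-z_k}+\frac{\theta z_j-\alpha(A_1)}2.
\]

\subsection{Independent thinning and Gaussian approximation}

The coordinates of $\MM$ are in general dependent. The next theorem shows that any single linear functional of $Z$ can nevertheless be reproduced by keeping or discarding the observations independently.

\begin{theorem}\label{thin}
For every data set and every bounded measurable $g:\Y\to\R$, there are $p_1,\dots,p_n\in[0,1]$ such that
\begin{equation}\label{thinning}
Z(g)\overset{d}{=}Z_0(g)+\sum_{j=1}^nB_j\xi_j\,g(y_j),
\end{equation}
where $Z_0\sim\Gamma^1_\alpha$, $B_j\sim\mathrm{Bernoulli}(p_j)$ and $\xi_j\sim\mathrm{Exp}(1)$ are all independent. In particular, with the $p_j$ associated with $g=f-c$,
\begin{equation}\label{tail}
\nu\{x(f)\le c\}=\E\Big[\Pi_{\alpha+\sum_jB_j\delta_{y_j}}\{x(f)\le c\}\Big].
\end{equation}
\end{theorem}

The passage from gamma to Dirichlet functionals is that of Hannum, Hollander and Langberg (1981). The polynomial $q_\gamma$ below is a diagonal instance of the expected characteristic polynomials studied by Anari and Oveis Gharan (2014).

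\begin{proof}
Inverting all variables of $W$ and using homogeneity, we see that
\[
h(x_0,\xx)=\sum_\mm w_\mm\,x_0^{|\mm|}\prod_{i=1}^Kx_i^{n_i-m_i}
\]
belongs to $\St_n$. For $\gamma\in\R^K$, the polynomial $q_\gamma(s)=h(s,s-\gamma_1,\dots,s-\gamma_K)$ is real, monic of degree $n$, and nonzero on $\HH$. Its zeros $b_1(\gamma),\dots,b_n(\gamma)$ are therefore real. Take $\gamma_i=g(y_i^*)$ and write $b_j=b_j(\gamma)$. For small real $u$,
\begin{equation}\label{mgf}
\frac{\E e^{uZ(g)}}{\E e^{uZ_0(g)}}=\sum_\mm w_\mm\prod_i(1-u\gamma_i)^{-m_i}=\prod_{j=1}^n\frac{1-ub_j}{1-ug(y_j)}.
\end{equation}

We claim that for every $v>0$,
\begin{equation}\label{count}
\#\{j:b_j>v\}\le\#\{j:g(y_j)>v\}.
\end{equation}
The function $h$ has a continuous argument on the convex set $\HH^{K+1}$. Choose the one equal to $n\arg s$ at $(s,\dots,s)$, where $\arg s\in(0,\pi)$. By continuity of the zeros, its value at $(s,s-\gamma_1,\dots,s-\gamma_K)$ is $\sum_j\arg(s-b_j(\gamma))$, for every real $\gamma$.

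Let $\gamma_i'=\min(\gamma_i,v)$, and move from $\gamma'$ to $\gamma$ one coordinate at a time. As a polynomial in $x_i$, with the other variables fixed in $\HH$, $h$ has degree at most $n_i$ and no zeros in $\HH$. Its argument thus changes by at most $\pi n_i$ during the $i$th move. Hence, for $s\in\HH$,
\[
\sum_j\arg(s-b_j(\gamma))\le\sum_j\arg(s-b_j(\gamma'))+\pi\sum_{i:\gamma_i>v}n_i.
\]
Since $q_{\gamma'}$ is positive on $(v,\infty)$, all $b_j(\gamma')$ are at most $v$. Let $s$ tend to a real point $v'>v$. The first sum on the right tends to zero, and each $b_j>v'$ contributes $\pi$ on the left. Letting $v'\downarrow v$ proves \eqref{count}.

The same inequality holds for $-g$, whose zeros are the $-b_j$. Match the $b_j$ with the $g(y_j)$ in increasing order. The two inequalities show that $b_j$ lies between $0$ and $g(y_j)$, so $b_j=(1-p_j)g(y_j)$ for some $p_j\in[0,1]$. The $j$th factor in \eqref{mgf} then equals $1-p_j+p_j/(1-ug(y_j))$, which proves \eqref{thinning}.

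Formula \eqref{tail} follows because $Z(f)/|Z|\le c$ if and only if $Z(f-c)\le0$.
\end{proof}

Central limit theorems for strongly Rayleigh vectors were proved by Ghosh, Liggett and Pemantle (2017). Theorem \ref{thin} gives bounds for the signal itself, with constants that do not involve the dimension.

\begin{theorem}\label{BvM}
Let $f:\Y\to[0,1]$ be measurable, with mean $\mu$ and variance $v$ under the probability measure $\ba/\bt$. For every data set and every $r>0$,
\begin{equation}\label{bernstein}
\nu\{|x(f)-\mu|\ge r\}\le2\exp\Big(-\frac{\bt r^2}{4v+6r}\Big).
\end{equation}
Moreover $\sigma^2=\Var(Z(f-\mu))/\bt$ satisfies $v\le\sigma^2\le2v$. If $v>0$, then
\begin{equation}\label{BE}
\sup_{r\in\R}\Big|\nu\big\{\bt^{1/2}(x(f)-\mu)\le\sigma r\big\}-\Phi(r)\Big|\le\frac5{(\bt v)^{1/2}},
\end{equation}
where $\Phi$ is the standard normal distribution function.
\end{theorem}

\begin{proof}
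Let $|g|\le1$ and $V_g=\Var Z(g)$. Conditioning on $\MM$ gives $\E Z(g)=\ba(g)$ and $V_g=\ba(g^2)+\Var\MM(g)$. By Lemma \ref{SR}(b),
\begin{equation}\label{var}
\ba(g^2)\le V_g\le2\ba(g^2).
\end{equation}
In particular $v\le\sigma^2\le2v$.

By \eqref{mgf}, the cumulants of $Z(g)$ are
\[
\kappa_k=(k-1)!\Big[\alpha(g^k)+\sum_j\big(g(y_j)^k-b_j^k\big)\Big].
\]
For $0\le b\le a\le1$ and $k\ge2$ we have $a^k-b^k\le\frac k2(a^2-b^2)$. Therefore $|\kappa_k|\le k!\,V_g/2$. The centred log-moment generating function is then at most $u^2V_g/(2(1-u))$ for $0<u<1$, and Chernoff's bound gives
\[
\P\big(Z(g)-\ba(g)\ge s\big)\le\exp\Big(-\frac{s^2}{2(V_g+s)}\Big).
\]
For the upper tail in \eqref{bernstein} we may assume $\mu+r\le1$. Take $g=f-\mu-r$ and $s=\bt r$, and use $V_g\le2\bt(v+r^2)\le2\bt(v+r)$. For the lower tail replace $f$ by $1-f$.

Next, $Z(g)$ is infinitely divisible by \eqref{thinning}, because $B_j\xi_j$ is infinitely divisible with L\'evy density $(e^{-s}-e^{-s/(1-p_j)})/s$. Write $Z(g)-\ba(g)$ as a sum of $N$ independent copies of a variable $\eta$. By the Cauchy--Schwarz inequality,
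\[
N\E|\eta|^3\le\big(V_g(\kappa_4+3V_g^2/N)\big)^{1/2},\qquad\kappa_4\le12V_g.
\]
The Berry--Esseen inequality for identically distributed summands holds with constant $1/2$ (Korolev and Shevtsova, 2012). Letting $N\to\infty$, we find that $Z(g)$ is within Kolmogorov distance $(3/V_g)^{1/2}$ of the normal law with the same mean and variance.

Put $\delta=(\bt\sigma^2)^{-1/2}$, and first let $|r|\le1/(2\delta)$. Set $c=\mu+\sigma r\bt^{-1/2}$ and $g=f-c$. Since $|c-\mu|\le\sigma^2/2\le v\le\mu(1-\mu)$, we have $|g|\le1$. The mean of $Z(g)$ is $-r/\delta$. Write its standard deviation as $\rho/\delta$. The triangle inequality, together with $\Var|Z|\le2\bt$ and $\sigma^2\le1/2$, gives
\[
|\rho-1|\le|r|(2/\bt)^{1/2}\le|r|\delta\le1/2.
\]
Consequently $|\P(Z(g)\le0)-\Phi(r/\rho)|\le2\sqrt3\,\delta$, and
\[
|\Phi(r/\rho)-\Phi(r)|\le2\delta\sup_ss^2\Phi'(s)\le0.6\,\delta.
\]
For $|r|>1/(2\delta)$, monotonicity of distribution functions adds at most $\Phi(-1/(2\delta))\le0.4\,\delta$. The total is less than $5\delta$, and $\delta\le(\bt v)^{-1/2}$.
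\end{proof}

\subsection{The effective sample size}

We now bound $\bt$ in terms of the sampling times alone. Write $\bt_s$ for the corresponding quantity at time $s\le t$, based on the observations made up to $s$.

\begin{theorem}\label{ESS}
For every data set, with $\ell$ as in \eqref{index},
\begin{equation}\label{ess}
\max(\theta,2\ell/3)\le\bt\le\theta+4\ell+3.
\end{equation}
Furthermore, for every measurable $A\subset\Y$,
\begin{equation}\label{discount}
\ba(A)\le\alpha(A)+2\sum_{j:\,y_j\in A}\exp\Big(-\frac12\int_{t_j}^t(\bt_s-1)\,\d s\Big).
\end{equation}
\end{theorem}

\begin{proof}
Split the update \eqref{update} into three stages: a tilt by $1/(\theta+|\mm|)$, a tilt by $a_i+m_i$, and a shift by $\ee_i$. The second stage is absent at a first appearance.

By Lemma \ref{SR}(d), the first stage does not increase any $\E M_j$. It produces weights proportional to $G_\mm/(\theta+1)_{|\mm|}$, which are strongly Rayleigh by Theorem \ref{LY} and Lemma \ref{mult}. The second stage changes $\E M_j$ by $\Cov(M_i,M_j)/(a_i+\E M_i)$, computed under these weights. By Lemma \ref{SR}(b,c), this is at most $0$ for $j\ne i$ and at most $1$ for $j=i$. So an observation of $y_i^*$ raises $\E M_i$ by at most $2$ and raises no other mean.

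Between observations, Lemma \ref{SR}(d) gives $\Cov(M_i,|\MM|)\ge0$, whence
\begin{equation}\label{drift}
\frac{\d}{\d s}\E M_i=-\frac12\E\big[M_i(\theta+|\MM|-1)\big]\le-\frac{\bt_s-1}2\,\E M_i.
\end{equation}
This proves \eqref{discount}.

For the upper bound in \eqref{ess}, let $u=1/(\ell+1)$. At most $\ell$ observations fall in $[t-u,t]$. Let $J_s$ be the number in $[t-u,s]$, and put $\zeta_s=\bt_s-\theta-1-2J_s$. Then $\zeta$ is nonincreasing on $[t-u,t]$. Summing \eqref{drift} over $i$ gives $\dot\zeta\le-\zeta^2/2$ while $\zeta>0$. Hence $\zeta_t\le2/u$, and $\bt\le\theta+1+2\ell+2(\ell+1)$.

For the lower bound, assume $\ell\ge1$ and let $s_0=t_{n-\ell+1}\ge t-1/\ell$. We use the likelihood ratio order $\lr$, the kernel $P_u$ and the map $T$ defined in the Appendix. Let $\rho$ denote the current law of $|\MM|$. We claim that at time $s_0+u$, once $a$ of the last $\ell$ observations have been processed,
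\[
P_u(a,\cdot)\lr\rho.
\]
This is trivial for $u=a=0$. Prediction over a lapse $u'$ replaces $\rho$ by $\rho P_{u'}$, so it preserves the claim by Lemma A.1(a). An update replaces $\rho$ by
\[
\rho'_{k+1}\propto(T\rho)_{k+1}\,\E[a_i+M_i\mid|\MM|=k],
\]
or by $T\rho$ at a first appearance. By Lemma A.1(a,b) and Lemma \ref{SR}(d),
\[
P_u(a+1,\cdot)\lr TP_u(a,\cdot)\lr T\rho\lr\rho'.
\]
This proves the claim.

It follows that $\E|\MM|\ge\E N_{t-s_0}$, where $N_u$ has law $P_u(\ell,\cdot)$. This law is itself that of $|\MM|$ after $\ell$ simultaneous observations and a lapse $u$. So $\Var N_u\le\E N_u$ by Lemma \ref{SR}(b), and
\[
\frac{\d}{\d u}\E N_u=-\tfrac12\E[N_u(N_u-1)+\theta N_u]\ge-\tfrac12(\theta+\E N_u)^2.
\]
Integrating gives $1/\bt\le1/(\theta+\ell)+1/(2\ell)\le3/(2\ell)$. The bound $\bt\ge\theta$ is trivial.
\end{proof}

In particular, the error in \eqref{BE} is at most $7(\ell v)^{-1/2}$, however poorly the model fits the data.

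\subsection{The influence of individual observations}

A change in one observation alters the weights at that time, and every later update reweights the difference. The next theorem bounds the outcome uniformly over the later data.

\begin{theorem}\label{influence}
Consider two data sets on $(-\infty,t]$, one obtained from the other by $k$ insertions or deletions of observations at arbitrary times. Mark the quantities of the second with a prime. There is a coupling under which, almost surely,
\begin{equation}\label{Winf}
|(\MM-\MM')_+|\le2k,\qquad|(\MM'-\MM)_+|\le2k.
\end{equation}
There is also a coupling of $X\sim\nu$ and $X'\sim\nu'$ such that
\begin{equation}\label{TV}
\E\sup_A|X(A)-X'(A)|\le(2k+1)\Big(\frac1\bt+\frac1{\bt'}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Couplings can be glued, so it suffices to prove \eqref{Winf} for one inserted observation, of value $y_i^*$ say. Regard $a_1,\dots,a_K\ge0$ as free parameters of the recursion, with $\theta$ fixed. The weights are continuous in them, and the existence of a coupling satisfying \eqref{Winf} is a closed condition. We may thus assume that all $a_j>0$. Every update then has the form \eqref{Hupdate}, up to a constant.

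Let $H\in\St_d$ be the polynomial \eqref{H} just before the insertion. Just after that point, represent the two filters in the same degree $d+1$, by
\[
x_0H\qquad\text{and}\qquad a_ix_iH+x_i^2\partial_iH.
\]
From then on both undergo the same linear operations \eqref{Hupdate} and \eqref{Hpredict}, followed by the multiplier which removes $(\theta)_{|\mm|}$. Call the composition $\T$, with the degree parameters in these operations fixed at the values just described.

The operator $\T$ sends nonzero polynomials with nonnegative coefficients to nonzero ones. Let $z$ be an extra variable, on which $\T$ does not act. The proof of Theorem \ref{LY} shows that $\T$ maps polynomials of $\St_{d+1}$ in the variables $(x_0,\xx,z)$ into $\St$. By \eqref{deriv}, four such polynomials are
\[
(x_0+z)H,\qquad(x_i+z)H,\qquad x_i(H+z\partial_iH),\qquad(x_i+z)\,x_i\partial_iH.
\]
Applying $\T$ and Lemma \ref{cover} to each of them yields
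\[
\T(x_0H)\ \rhd\ \T H\ \lhd\ \T(x_iH)\ \rhd\ \T(x_i\partial_iH)\ \lhd\ \T(x_i^2\partial_iH).
\]
The last two terms are omitted if $\partial_iH=0$. Now discard the exponent of $x_0$. The first term gives the law of $\MM$, and the law of $\MM'$ is a mixture of those given by the third and the fifth. Each of these is reached from the first by at most two removals and two additions of an atom. This proves \eqref{Winf}.

Given $(\MM,\MM')$, construct $Z$ and $Z'$ by adding independent gamma measures with shapes $(\MM-\MM')_+$ and $(\MM'-\MM)_+$ to a common one with shape $\alpha+\min(\MM,\MM')$. Put $X=Z/|Z|$ and $X'=Z'/|Z'|$. Then $\sup_A|X(A)-X'(A)|$ is at most the sum of the fractions of $|Z|$ and $|Z'|$ that are not shared. The first fraction has conditional mean at most
\[
\frac{\min(2k,|\MM|)}{\theta+|\MM|}\le\frac{2k+1}{\theta+1+|\MM|}.
\]
By Lemma \ref{SR}(a),
\[
\E\frac1{\theta+1+|\MM|}=\int_0^1s^\theta\,\E s^{|\MM|}\,\d s\le\int_0^1e^{-\bt(1-s)}\,\d s\le\frac1\bt.
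\]
The second fraction is treated in the same way.
\end{proof}

The predictive law of a new observation is the mean of $\nu$. If both data sets have sampling index at least $\ell\ge1$, their predictive laws are therefore within $(6k+3)/\ell$ in total variation. The order $k/\ell$ is already attained in the static case.

\section{Dawson--Watanabe filters}

\subsection{The signal and the filtering recursion}

Let $Z_t$ be the stationary DW process without spatial motion which is reversible with respect to $\Gamma_\alpha^\beta$, $\beta>0$. The masses of disjoint sets evolve independently, and that of $A$ has generator $\frac12z\partial_z^2+\frac12(\alpha(A)-\beta z)\partial_z$. At each of finitely many times we observe a Poisson configuration whose intensity is the current state. Let $y_1,\dots,y_n$ be all the observed points. The filter is a mixture $\sum_\mm w_\mm\Gamma^b_{\alpha+\mm}$, obtained as follows (Lo, 1982; Papaspiliopoulos, Ruggiero and Span\`o, 2014, 2016).
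\begin{itemize}
\item \emph{Prediction}: over a lapse $u$, each atom of $\mm$ is kept independently with probability $\tau=\beta/(be^{\beta u/2}-b+\beta)$, and $b$ becomes $\beta+\tau(b-\beta)$.
\item \emph{Update}: at a new configuration, $w_\mm$ is multiplied by $(b/(b+1))^{|\mm|}$ and $b$ becomes $b+1$. Then the points are processed in turn. A point at $y_i^*$ gives $w'_{\mm+\ee_i}\propto(a_i+m_i)w_\mm$, with the factor replaced by $1$ at a first appearance.
\end{itemize}

\subsection{Factorisation of the filter}

\begin{theorem}\label{DW}
For every data set, the DW filter is the law of
\[
\frac1b\Big(Z_0+\sum_{j=1}^nB_j\xi_j\,\delta_{y_j}\Big),
\]
where $Z_0\sim\Gamma_\alpha^1$, $B_j\sim\mathrm{Bernoulli}(p_j)$ and $\xi_j\sim\mathrm{Exp}(1)$ are independent auxiliary variables. The rate $b$ starts at $\beta$ and evolves as above. The $p_j\in(0,1]$ evolve as follows.
\begin{itemize}
\item[(i)] Prediction replaces $p_j$ by $\tau p_j$.
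\item[(ii)] A new configuration first replaces $p_j$ by $bp_j/(b+1-p_j)$, where $b$ is the rate before the update.
\item[(iii)] Each of its points $y$ in turn receives the value $p=1$. If $y$ has appeared before, the $p_j$ of the earlier points at $y$ are replaced by the $p_j'$ defined by
\[
\prod_j(1-p_j'+p_j's)\propto\Big(\alpha(\{y\})+s\frac{\d}{\d s}\Big)\prod_j(1-p_j+p_js).
\]
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to show by induction that
\[
\sum_\mm w_\mm\xx^\mm=\prod_i\prod_{j:\,y_j=y_i^*}(1-p_j+p_jx_i).
\]
Prediction substitutes $1-\tau+\tau x_i$ for $x_i$, which gives (i). The first part of the update substitutes $bx_i/(b+1)$ for $x_i$ and normalises, which gives (ii).

A point at $y_i^*$ multiplies the $i$th factor by $x_i$, after applying $a_i+D_i$ if that value has appeared before. The homogenisation of this factor belongs to $\St$. By Lemma \ref{mult}, its image under $a_i+D_i$ again has only real zeros. The image has the same degree and nonnegative coefficients, so it factorises as in (iii).
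\end{proof}

The product over distinct types reflects the independence of the projections of the signal. The further splitting within each type is what reduces the filter to one Bernoulli variable per observation.

\section{Interpretations and concluding remarks}\label{sec:end}

In \eqref{filter}, the vector $\MM$ records which observations are still remembered. Theorem \ref{LY} says that this memory is negatively dependent, whatever has been observed. The filter thus cannot split its weight between two distant accounts of the past.

This also explains why few components matter. By Lemma \ref{SR}(a) and Theorem \ref{ESS}, each $M_i$ has variance at most $4\ell+3$. For fixed $K$ and $\varepsilon>0$, all but $\varepsilon$ of the weight is therefore carried by $O((1+\ell)^{K/2})$ components, however long the record. This statement concerns the exact weights, and does not bound the error accumulated by repeated pruning.

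Two features of the bounds cannot be improved. Let $\alpha$ be nonatomic.
\begin{itemize}
\item The factor $2$ in $\sigma^2\le2v$ is optimal. Take an even number $n$ of distinct simultaneous observations, followed by a fixed positive lapse. Let $f$ be $0$ on half of them, $1$ on the other half, and $1/2$ elsewhere. Given $|\MM|$, the retained points form a uniform subset, so $\sigma^2/v=1+(n-\E|\MM|^2/\E|\MM|)/(n-1)\to2$.
\item The bound \eqref{Winf} cannot decay with the age of the altered observation. If $n=2$ and $y_1=y_2=y$, the filter at time $t_2$ is $\Pi_{\alpha+2\delta_y}$ for every value of $t_2-t_1$. Without $y_1$ it is $\Pi_{\alpha+\delta_y}$.
\end{itemize}

Conjugacy and duality alone do not imply Theorem \ref{LY}. Run the FV process on the clock of an independent subordinator with jumps, as in Judd and Span\`o (2026). The filter is still a mixture of Dirichlet processes. A short time $u$ after two distinct simultaneous observations, $w_{00}$ is of order $u$, while $w_{10}=w_{01}=O(u)$ and $w_{11}$ is close to $1$. Hence $M_1$ and $M_2$ are positively correlated, contrary to Lemma \ref{SR}(c).

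Exact observation of types also matters. Suppose two simultaneous draws are only known to lie in a set of two atoms of $\alpha$, with masses $a_1$ and $a_2$. The weights are then generated by a multiple of $a_1(a_1+1)x_1^2+2a_1a_2x_1x_2+a_2(a_2+1)x_2^2$, which is not stable.

Finally, for FV signals Theorem \ref{thin} is a representation, and we give no fast algorithm for its probabilities. We also make no claim about the mixture weights of smoothing distributions.

\section*{Appendix}

Let $P_u(a,b)$ be the transition probabilities of the death process $N$ on $\mathbb Z_+$ with rates $\lambda_k$. For laws on $\mathbb Z_+$, write $\rho\lr\rho'$ if $\rho_k\rho'_j\le\rho_j\rho'_k$ whenever $j<k$. This order is transitive and implies stochastic order. Define the law $T\rho$ by $(T\rho)_0=0$ and $(T\rho)_{k+1}\propto\rho_k/(\theta+k)$.

\begin{applemma}
(a) If $\rho\lr\rho'$, then $T\rho\lr T\rho'$ and $\rho P_u\lr\rho'P_u$.

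(b) For all $a\ge0$ and $u\ge0$, we have $P_u(a+1,\cdot)\lr TP_u(a,\cdot)$.
\end{applemma}

\begin{proof}
The assertion on $T$ in (a) is immediate. Since $N$ moves by unit steps, all $2\times2$ minors of $P_u$ are nonnegative (Karlin and McGregor, 1959). The Cauchy--Binet formula gives the rest of (a).

Part (b) is trivial for $u=0$. Let $u>0$ and $0\le b\le a$. A path from $a$ to $b$ with holding times $s_a,\dots,s_b$ has density $\prod_{k=b+1}^a\lambda_k\prod_{k=b}^ae^{-\lambda_ks_k}$. Shift this path up by one. Since $\lambda_{k+1}-\lambda_k=k+\theta/2$ and $\lambda_{b+1}=(b+1)(\theta+b)/2$, we obtain
\[
\frac{P_u(a+1,b+1)}{P_u(a,b)/(\theta+b)}=\frac{2\lambda_{a+1}}{b+1}\,\E\Big[e^{-\int_0^u(N_s+\theta/2)\,\d s}\,\Big|\,N_0=a,\ N_u=b\Big].
\]
At time $s$, the bridge to $b$ leaves state $k$ at rate $\lambda_kP_{u-s}(k-1,b)/P_{u-s}(k,b)$. This is nonincreasing in $b$, because the minors are nonnegative. The bridges can thus be coupled so as to increase with $b$, and the displayed ratio is nonincreasing in $b$. As $TP_u(a,\cdot)$ gives no mass to $0$, (b) follows.
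\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Anari, N. and Oveis Gharan, S. (2014). The Kadison--Singer problem for strongly Rayleigh measures and applications to asymmetric TSP. arXiv:1412.1143.
\item Ascolani, F., Lijoi, A. and Ruggiero, M. (2021). Predictive inference with Fleming--Viot-driven dependent Dirichlet processes. \emph{Bayesian Anal.} \textbf{16}, 371--395.
\item Ascolani, F., Lijoi, A. and Ruggiero, M. (2023). Smoothing distributions for conditional Fleming--Viot and Dawson--Watanabe diffusions. \emph{Bernoulli} \textbf{29}, 1410--1434.
\item Borcea, J. and Br\"and\'en, P. (2009). The Lee--Yang and P\'olya--Schur programs. I. Linear operators preserving stability. \emph{Invent. Math.} \textbf{177}, 541--569.
\item Borcea, J., Br\"and\'en, P. and Liggett, T.M. (2009). Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.} \textbf{22}, 521--567.
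\item Chaleyat-Maurel, M. and Genon-Catalot, V. (2006). Computable infinite-dimensional filters with applications to discretized diffusion processes. \emph{Stochastic Process. Appl.} \textbf{116}, 1447--1467.
\item Chaleyat-Maurel, M. and Genon-Catalot, V. (2009). Filtering the Wright--Fisher diffusion. \emph{ESAIM Probab. Stat.} \textbf{13}, 197--217.
\item Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} \textbf{1}, 209--230.
\item Ghosh, S., Liggett, T.M. and Pemantle, R. (2017). Multivariate CLT follows from strong Rayleigh property. \emph{Proceedings of ANALCO 2017}, 139--147.
\item Hannum, R.C., Hollander, M. and Langberg, N.A. (1981). Distributional results for random functionals of a Dirichlet process. \emph{Ann. Probab.} \textbf{9}, 665--670.
\item Judd, N.A. and Span\`o, D. (2026). Subordinated Wright--Fisher priors. arXiv:2604.11363.
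\item Karlin, S. and McGregor, J. (1959). Coincidence probabilities. \emph{Pacific J. Math.} \textbf{9}, 1141--1164.
\item Kon Kam King, G., Pandolfi, A., Piretto, M. and Ruggiero, M. (2024). Approximate filtering via discrete dual processes. \emph{Stochastic Process. Appl.} \textbf{168}, 104268.
\item Kon Kam King, G., Papaspiliopoulos, O. and Ruggiero, M. (2021). Exact inference for a class of hidden Markov models on general state spaces. \emph{Electron. J. Stat.} \textbf{15}, 2832--2875.
\item Korolev, V. and Shevtsova, I. (2012). An improvement of the Berry--Esseen inequality with applications to Poisson and mixed Poisson random sums. \emph{Scand. Actuar. J.} \textbf{2012}, 81--105.
\item Lee, T.D. and Yang, C.N. (1952). Statistical theory of equations of state and phase transitions. II. \emph{Phys. Rev.} \textbf{87}, 410--419.
\item Lieb, E.H. and Sokal, A.D. (1981). A general Lee--Yang theorem for one-component and multicomponent ferromagnets. \emph{Comm. Math. Phys.} \textbf{80}, 153--179.
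\item Liggett, T.M. and Vandenberg-Rodes, A. (2011). Stability on $\{0,1,2,\dots\}^S$: birth-death chains and particle systems. In \emph{Notions of Positivity and the Geometry of Polynomials}, 311--329. Birkh\"auser.
\item Lo, A.Y. (1982). Bayesian nonparametric statistical inference for Poisson point processes. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{59}, 55--66.
\item Lo, A.Y. (1983). Weak convergence for Dirichlet processes. \emph{Sankhy\=a A} \textbf{45}, 105--111.
\item Malgieri, L.M., Ascolani, F., Giordano, M. and Ruggiero, M. (2026). Asymptotics and finite sample bounds for prediction and smoothing in Wright--Fisher hidden Markov models. arXiv:2609.22444.
\item Papaspiliopoulos, O. and Ruggiero, M. (2014). Optimal filtering and the dual process. \emph{Bernoulli} \textbf{20}, 1999--2019.
\item Papaspiliopoulos, O., Ruggiero, M. and Span\`o, D. (2014). Filtering hidden Markov measures. arXiv:1411.4944.
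\item Papaspiliopoulos, O., Ruggiero, M. and Span\`o, D. (2016). Conjugacy properties of time-evolving Dirichlet and gamma random measures. \emph{Electron. J. Stat.} \textbf{10}, 3452--3489.
\item Pemantle, R. and Peres, Y. (2014). Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. \emph{Combin. Probab. Comput.} \textbf{23}, 140--160.
\end{list}}

\end{document}
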